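# What a wave maker can reach: sharp controllability of linearized water waves in the shallow water limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linearized gravity waves in a two-dimensional tank with vertical walls and positive Lipschitz depth, driven by one wave maker such as a piston or a flap. The shallow water limit $\mu\to0$ is exactly controllable, but the system itself is not approximately controllable in finite time. For small $\mu$ we determine the distance from every sloshing mode to the reachable space, up to polynomial factors and uniformly in time and frequency. It is $\exp(-S/\sqrt\mu)$, with an explicit $S$. As $\mu\to0$, a given positive frequency becomes reachable at a critical time which is an arcsine mean of travel times. This time is strictly shorter than one round trip at the group velocity, and before it we compute the limit of the distance. We also find the exact exponential trade-off between cost and accuracy. For flat three-dimensional basins whose shallow water limit is exactly observable, we prove the corresponding upper bound on the distance.

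## 1. Introduction and main results

This work is about the waves that a wave maker can produce in a given time. In dimensionless variables, the water at rest fills
$$\Omega=\{(x,y)\mid 0<x<\pi,\ -h(x)<y<0\},$$
where $h$ is Lipschitz and positive on $[0,\pi]$. Let $\mu\in(0,1]$ be the squared ratio of the vertical and horizontal scales, and put $\varepsilon=\sqrt\mu$. The velocity potential $\phi$ and the elevation $\zeta$ satisfy
$$
\begin{cases}
\mu\,\partial_x^2\phi+\partial_y^2\phi=0&\text{in }\Omega,\\
\partial_t\zeta=\mu^{-1}\partial_y\phi,\quad \partial_t\phi=-\zeta&\text{on }y=0,\\
\partial_x\phi=p(y)u(t)&\text{on }x=0,\\
\partial_x\phi=0&\text{on }x=\pi,\\
\partial_y\phi+\mu h'\partial_x\phi=0&\text{on }y=-h(x).
\end{cases}\tag{1.1}
$$
The input $u$ is scalar. We assume throughout that the profile $p$ is bounded, nonnegative, and bounded away from zero near $y=0$.

In a rectangle, this system is not approximately controllable in finite time; see Reid and Russell [2] and Mottelet [3]. Its stabilization was studied by Su, Tucsnak and Weiss [4]. For $h=p=1$, Su [1] proved that its solutions converge, as $\mu\to0$, to those of the wave equation with Neumann control, and pointed out that this limit is exactly controllable. Our aim is to explain this contrast by measuring how far (1.1) is from being controllable.

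The closest positive result that we know is due to Alazard [5]. It gives boundary observability of small nonlinear waves with wave numbers at most $N$ in a time $O(N^\beta)$, for any $\beta>1/2$, in agreement with the group velocity. Exact controllability is known with surface tension and a pressure control [6, 7]. The linear shallow water limit over a step, without control, is treated in [8]. Related singular limits in control theory are vanishing viscosity [9] and the discretization of the wave equation [10].

We need some notation. Let $D_\mu\psi$ minimize $\int_\Omega(\mu|\phi_x|^2+|\phi_y|^2)$ among the functions with trace $\psi$ on $y=0$. The minimum is the quadratic form of the Dirichlet to Neumann operator $A_\mu$ on $L^2(0,\pi)$. This operator has a real orthonormal eigenbasis $(\varphi_k)_{k\ge0}$, with eigenvalues $\omega_k^2$, where $0=\omega_0<\omega_1\le\cdots$. The state is $(\zeta,\psi)$, with $\psi=\phi|_{y=0}$ taken modulo constants. The state space $X$ carries the energy norm
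$$\|(\zeta,\psi)\|^2=\|\zeta\|_{L^2}^2+\mu^{-1}\|A_\mu^{1/2}\psi\|_{L^2}^2 .$$
Put $\omega_{-k}=-\omega_k$ and $\lambda_k=\omega_k/\varepsilon$. The *sloshing modes*
$$e_0=(\varphi_0,0),\qquad e_k=2^{-1/2}\big(\varphi_{|k|},\,i\lambda_k^{-1}\varphi_{|k|}\big)\quad(k\neq0)$$
form an orthonormal basis of $X$ and oscillate like $e^{i\lambda_kt}$. For $u\in L^2(0,T)$, let $\Phi_Tu$ be the state reached from rest at time $T$. Differentiating (1.1) in time gives the same system with the acceleration as input, so the results also apply in the variables of [1].

Let $\kappa(\omega,x)$ be the local wave number: it is odd in $\omega$ and solves $\kappa\tanh(\kappa h(x))=\omega^2$. A round trip through the tank at the group velocity takes the time
$$\Theta(\omega)=2\int_0^\pi\partial_\omega\kappa(\omega,x)\,dx .$$
This function increases strictly with $|\omega|$, and $T_0=\Theta(0)=2\int_0^\pi h^{-1/2}dx$ is the control time of the shallow water limit. Define
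$$\Theta_*(\omega)=\frac2\pi\int_0^{\pi/2}\Theta(\omega\sin\theta)\,d\theta .$$
Let $\beta_0(t)\ge0$ solve $\Theta_*(\beta_0(t))=t$ if $t\ge T_0$, and let $\beta_0(t)=0$ otherwise. Finally, set
$$S_T(\omega)=\frac12\int_0^T\big(\beta_0(t)^2-\omega^2\big)_+^{1/2}dt,\qquad \Lambda=\frac{(2+T)(1+|\omega_k|)}{\varepsilon}.\tag{1.2}$$

**Theorem 1.1.** *There exist $\mu_0,C>0$, depending only on $h$ and $p$, with the following properties.*

*(i) For all $\mu\le\mu_0$, $T>0$ and $k\in\mathbb Z$,*
$$\Lambda^{-C}e^{-S_T(\omega_k)/\varepsilon}\le\operatorname{dist}(e_k,\operatorname{Ran}\Phi_T)\le\Lambda^{C}e^{-S_T(\omega_k)/\varepsilon}.$$

*(ii) Fix $\omega>0$ and $0<T<\Theta_*(\omega)$. If $\mu\to0$ and $k=k(\mu)$ satisfies $\omega_k\to\omega$, then*
$$\operatorname{dist}(e_k,\operatorname{Ran}\Phi_T)^2\longrightarrow1-\frac1{\Theta(\omega)}\int_0^T\frac{\omega\,dt}{\sqrt{\omega^2-\beta_0(t)^2}}\in(0,1).$$

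Since $S_T(\omega)>0$ exactly when $T>\Theta_*(\omega)$, the critical time of the frequency $\omega>0$ is $\Theta_*(\omega)$. It is strictly smaller than the time $\Theta(\omega)$ suggested by geometric optics, and $\Theta_*/\Theta\to2/\pi$ as $\omega\to\infty$. The theorem also covers general targets and long times.

**Corollary 1.2.** *(a) For fixed $k$ and $T>T_0$, we have $\varepsilon\log\operatorname{dist}(e_k,\operatorname{Ran}\Phi_T)\to-S_T(0)$ as $\mu\to0$. Moreover,*
$$S_T(0)\sim\frac{\sqrt2}{3}\Big(\int_0^\pi\sqrt h\,dx\Big)^{-1/2}(T-T_0)^{3/2}\qquad(T\downarrow T_0).$$

*(b) For $v=\sum v_ke_k$ let $\|v\|_s^2=\sum(1+\lambda_k^2)^s|v_k|^2$. For fixed $s>0$ and $T>T_0$,*
$$\sup_{\|v\|_s\le1}\operatorname{dist}(v,\operatorname{Ran}\Phi_T)\sim\big(\sqrt\mu/\beta_0(T)\big)^s\qquad(\mu\to0).$$

*(c) For fixed $k$ and $\mu\le\mu_0$,*
$$\log\operatorname{dist}(e_k,\operatorname{Ran}\Phi_T)=-\frac{T^2}{32\sqrt\mu}+O(\log T)\qquad(T\to\infty).$$

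The leading term in (c) depends neither on the bottom nor on the wave maker.

To describe the cost, we interpolate between $\Theta_*$ and $\Theta$. For $0\le\alpha\le\beta$ put
$$\mathcal T(\alpha,\beta)=\frac2\pi\int_0^{\pi/2}\Theta\Big(\sqrt{\alpha^2\cos^2\theta+\beta^2\sin^2\theta}\Big)d\theta .$$
Let $\beta_\alpha(t)\ge\alpha$ solve $\mathcal T(\alpha,\beta_\alpha(t))=t$ if $t\ge\Theta(\alpha)$, and let $\beta_\alpha(t)=\alpha$ otherwise. Define
$$V_{\alpha,T}(\omega)=\frac12\int_0^T\!\!\int_{\max(\alpha,|\omega|)<w<\beta_\alpha(t)}\Big(\frac{w^2-\alpha^2}{\beta_\alpha(t)^2-w^2}\Big)^{1/2}dw\,dt,\tag{1.3}$$
$$\Theta_{\alpha,T}(\omega)=\int_0^T\Big(\frac{\omega^2-\alpha^2}{\omega^2-\beta_\alpha(t)^2}\Big)_+^{1/2}dt\qquad(|\omega|\ne\alpha).\tag{1.4}$$
Note that $V_{0,T}=S_T$.

**Theorem 1.3.** *Let $\alpha>0$, $T>\Theta(\alpha)$ and $\mathcal M=e^{V_{\alpha,T}(0)/\varepsilon}$.*

*(i) With $\mu_0$ and $C$ depending only on $h$ and $p$, for all $\mu\le\mu_0$ and $k\in\mathbb Z$,*
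$$\Lambda^{-C}e^{-V_{\alpha,T}(\omega_k)/\varepsilon}\le\inf_u\Big(\|e_k-\Phi_Tu\|+\frac{\|u\|_{L^2}}{\mathcal M}\Big)\le\Lambda^{C}e^{-V_{\alpha,T}(\omega_k)/\varepsilon}.$$

*(ii) If $\alpha,T$ are fixed, $\mu\to0$ and $\omega_k\to\omega>\beta_\alpha(T)$, then*
$$\inf_{\|u\|_{L^2}\le\mathcal M}\|e_k-\Phi_Tu\|^2\longrightarrow1-\frac{\Theta_{\alpha,T}(\omega)}{\Theta(\omega)}>0 .$$

If $k\neq0$ and $T>\Theta(\omega_k)$, the choice $\alpha=|\omega_k|$ gives controls of polynomial size. Between the two critical times the cost is exponential, and its exponent is determined exactly.

**Corollary 1.4.** *Let $\omega>0$ and $\Theta_*(\omega)<T<\Theta(\omega)$, and define $\alpha\in(0,\omega)$ by $\mathcal T(\alpha,\omega)=T$. Let $\mu\to0$ and $\omega_k\to\omega$. The infimum of $\|e_k-\Phi_Tu\|$ over $\|u\|_{L^2}\le e^{M/\varepsilon}$ tends to zero if $M>V_{\alpha,T}(0)$. It stays away from zero if $M<V_{\alpha,T}(0)$.*

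The upper bound on the distance extends to three dimensions. Consider a basin $\mathcal O\times(-1,0)$, where $\mathcal O\subset\mathbb R^2$ is a smooth bounded domain, and an open set $\Sigma\subset\partial\mathcal O$. The inward velocity of the wall is $u\in L^2((0,T)\times\Sigma)$ on $\Sigma\times(-1,0)$ and zero elsewhere. Define $X,e_k,\omega_k,\Phi_T$ as before.

**Theorem 1.5.** *Assume that, for some $T_0>0$, the smooth solutions of $\partial_t\zeta+\Delta\psi=0$, $\partial_t\psi+\zeta=0$, $\partial_n\psi|_{\partial\mathcal O}=0$ satisfy*
$$\int_{\mathcal O}\big(|\zeta|^2+|\nabla\psi|^2\big)\le C\int_0^{T_0}\!\!\int_\Sigma|\zeta|^2 .\tag{1.5}$$
*Define $S_T$ by (1.2), starting from $\Theta=T_0\,\partial_\omega\kappa$ with $h=1$. Then for every $T>T_0$ and $\eta>0$, all sufficiently small $\mu$ and all $k$,*
$$\operatorname{dist}(e_k,\operatorname{Ran}\Phi_T)\le e^{-(S_T(\omega_k)-\eta)/\varepsilon}.$$

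For geometric conditions leading to inequalities such as (1.5), see [11].

Our approach turns the control problem into an extremal problem for entire functions sampled at the $\lambda_k$. Several ideas come from the analogous problem for polynomials. These are Rakhmanov's constrained equilibrium problem [12], its solution by superposition as in Lax–Levermore [13] and Beckermann–Kuijlaars [14], and the local limits of discrete orthogonal polynomials [15]. We also adapt Lubinsky's normal family argument [16]. Lemma 3.2 is a quantitative form of a standard construction (compare [17]), and the vertical decomposition in Section 2 comes from coupled-mode theory [18].

Section 2 analyses the spectrum of the tank, and Section 3 constructs the entire functions. The two-dimensional results are proved in Section 4, and Theorem 1.5 in Section 5.

## 2. Operator form and spectral analysis

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $h$ and $p$. We write $\langle\omega\rangle=1+|\omega|$, and $\asymp$ denotes two-sided bounds with such constants.

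Green's formula applied to (1.1) gives
$$\langle\partial_t\zeta,\varphi_k\rangle=\lambda_k^2\langle\psi,\varphi_k\rangle+u\int_{-h(0)}^0p(y)(D_\mu\varphi_k)(0,y)\,dy,\qquad\partial_t\psi=-\zeta .$$
Call the last integral $b_0$ if $k=0$, and $\sqrt2\,b_{\pm k}$ if $k\ge1$. Then
$$\Phi_Tu=\sum_{k\in\mathbb Z}e^{i\lambda_kT/2}\,b_kF(\lambda_k)\,e_k,\qquad F(z)=\int_0^Te^{iz(T/2-t)}u(t)\,dt .\tag{2.1}$$
By the Paley–Wiener theorem, $F$ ranges over the space $\mathcal P_T$ of entire functions of exponential type at most $T/2$ that belong to $L^2(\mathbb R)$. Also $\|F\|_{L^2}=\sqrt{2\pi}\,\|u\|_{L^2}$.

The function $\sqrt{\xi\tanh\xi}$ is strictly concave on $(0,\infty)$, being the geometric mean of $\xi$ and $\tanh\xi$. Its odd extension is analytic, with positive derivative. Hence $\Theta$ is even, analytic and strictly increasing on $[0,\infty)$. For $\omega>0$ we have $\kappa\asymp\omega\langle\omega\rangle$ and $\partial_\omega\kappa\asymp\langle\omega\rangle$. Expanding at zero and at infinity gives, respectively,
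$$\Theta(\omega)=T_0+\omega^2\int_0^\pi\sqrt h\,dx+O(\omega^4),\qquad\Theta(\omega)=4\pi\omega+O(e^{-c\omega^2}).\tag{2.2}$$
Set $\sigma(\lambda)=\Theta(\varepsilon\lambda)/(2\pi)$.

**Proposition 2.1.** *There is $\mu_0>0$ such that, for $\mu\le\mu_0$, all $k\in\mathbb Z$ and suitable signs of the $\varphi_k$,*
$$\Big|\int_0^{\lambda_k}\sigma-k\Big|\le C,\qquad\lambda_{k+1}-\lambda_k\ge\frac c{\langle\omega_k\rangle},\qquad b_k\asymp\langle\omega_k\rangle^{-2}.\tag{2.3}$$
*If $\mu\to0$ and $\omega_k\to\omega>0$, then for each fixed $j$,*
$$\lambda_{k+j}-\lambda_k\to2\pi j/\Theta(\omega),\qquad b_{k+j}/b_k\to1 .\tag{2.4}$$

In particular $\sum b_k^2\le C/\varepsilon$, so $\Phi_T$ is bounded.

*Proof.* **Step 1: the propagating vertical mode.** Fix $\omega>0$ and put $\tau=\varepsilon e^{-c\omega^2}$. We decrease $c$ when needed to absorb powers of $\langle\omega\rangle$. Primes denote derivatives in $x$, and unlabelled norms and inner products are those of $L^2(-h(x),0)$.

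The form $q(f)=\|f_y\|^2-\omega^2f(0)^2$ has the lowest eigenvalue $-\kappa^2$, with normalized eigenfunction
$$Z=\Big(\frac{4\kappa}{2\kappa h+\sinh2\kappa h}\Big)^{1/2}\cosh\kappa(y+h).$$
Its other eigenvalues $\nu^2$ satisfy $\nu\tan\nu h=-\omega^2$, so they exceed $(\pi/2h)^2$. With the trace inequality this gives
$$\|f\|_{W^{1,2}}^2\le C\langle\omega\rangle^4q(f)\qquad(f\perp Z).\tag{2.5}$$
Differentiating the dispersion relation and the identity $\|Z\|=1$, we find
$$\gamma:=\kappa'/\kappa=-\tfrac12h'Z(x,-h)^2=\langle Z_x,Z\rangle .$$
Thus $Y=\partial_x(Z/\kappa)$ is orthogonal to $Z$. Moreover,
$$\|Y\|+|Z(x,-h)|\le Ce^{-c\omega^2}.$$
For $\omega\ge1$ this follows from the explicit formulas. For $\omega\le1$, note that $Z$ is smooth in $(\omega^2,h,y)$ and equals $h^{-1/2}$ at $\omega=0$, so that $Z_x-\gamma Z=O(\omega^2)$.

Write a real $\phi\in W^{1,2}(\Omega)$ as $\phi=g(x)Z/\kappa+r$, with $r(x,\cdot)\perp Z$. Differentiating this orthogonality relation gives
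$$Lr:=\langle r_x,Z\rangle=-\kappa\langle r,Y\rangle-h'(rZ)(x,-h),\qquad|Lr|\le Ce^{-c\omega^2}q(r)^{1/2}.$$
Let $\Pi$ be the projection onto $Z^\perp$ and put $m=\varepsilon(g'/\kappa+Lr)$. The form
$$Q(\phi)=\int_\Omega(\mu\phi_x^2+\phi_y^2)-\omega^2\int_0^\pi\phi(x,0)^2dx$$
becomes
$$Q(\phi)=\int_0^\pi\Big(m^2-g^2+\varepsilon^2\|gY+\Pi r_x\|^2+q(r)\Big)dx.\tag{2.6}$$

**Step 2: counting eigenvalues.** The Morse index of $Q$ is $\#\{j\ge0\mid\omega_j<\omega\}$. By (2.6) and Young's inequality,
$$Q(\phi)\ge\int_0^\pi\Big((1-C\tau^2)\frac{\varepsilon^2g'^2}{\kappa^2}-g^2\Big),\qquad Q(gZ/\kappa)\le\int_0^\pi\Big(\frac{\varepsilon^2g'^2}{\kappa^2}-(1-C\tau^2)g^2\Big).$$
So this index lies between the indices of two forms $\int(\varepsilon_\pm^2g'^2/\kappa^2-g^2)$ on $W^{1,2}(0,\pi)$, with $\varepsilon_\pm=\varepsilon(1+O(\tau^2))$.

With parameter $\varepsilon$, the associated differential system is
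$$g'=\kappa m/\varepsilon,\qquad m'=-\kappa g/\varepsilon+\gamma m .\tag{2.7}$$
Its solution starting from $(1,0)$ is $(g^0,m^0)=a(\cos\theta,-\sin\theta)$, where
$$\theta'=\kappa/\varepsilon+\tfrac12\gamma\sin2\theta,\qquad a'=\gamma a\sin^2\theta,\qquad\theta(0)=0,\quad a(0)=1.\tag{2.8}$$
By Sturm's oscillation theorem, the index is the number of integers $j\ge0$ with $\pi j<\theta(\pi)$. Replacing $\varepsilon$ by $\varepsilon_\pm$ changes $\varepsilon^{-1}\int_0^\pi\kappa=\pi\int_0^{\omega/\varepsilon}\sigma$ by $O(\varepsilon)$. The first estimate in (2.3) follows.

Suppose now that $\varepsilon\to0$ and that $\omega$ has a positive limit. Then $\kappa$ and $\gamma$ converge in $L^\infty$. Since $\kappa e^{2i\theta}=\varepsilon(e^{2i\theta}/2i)'+O(\varepsilon)$, we have $e^{2i\theta}\to0$ weakly-\* in $L^\infty$. Hence $\int\gamma\sin2\theta\to0$ and $\int_0^{\lambda_k}\sigma=k+o(1)$. This proves the first limit in (2.4).

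**Step 3: eigenfunctions.** Let $k\ge1$ and $\omega=\omega_k$, and let $\phi$ be a nonzero real multiple of $D_\mu\varphi_k$. Then $\phi$ is in the kernel of $Q$. Testing with $r$ gives
$$\int_0^\pi\big(\varepsilon^2\|r_x\|^2+q(r)\big)\le C\tau^2\int_0^\pi(g^2+m^2).\tag{2.9}$$
Testing with $\tilde gZ/\kappa$ for arbitrary $\tilde g$ gives $m(0)=m(\pi)=0$ and
$$m'=-\kappa g/\varepsilon+\gamma m+\varepsilon\kappa\langle gY+r_x,Y\rangle .$$
Also $g'=\kappa m/\varepsilon-\kappa Lr$. So $(g,m)$ solves (2.7) with a source of $L^2$ norm at most $C\tau\|(g,m)\|_{L^2}$. The propagator of (2.7) is bounded by $\exp\int|\gamma|$. For small $\varepsilon$, Duhamel's formula and (2.9) therefore show that $g(0)\ne0$. Normalizing $g(0)=1$, we obtain $(g,m)=(g^0,m^0)+O(\tau)$ uniformly. The choice $\tilde g=g$ gives $\int g^2=\int m^2+O(\tau^2)$. As $a\asymp1$, it follows that $\int(g^0)^2\asymp1$.

Put $n=\omega Z(x,0)/\kappa$, so that
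$$n^2=\frac{2\sinh2\kappa h}{2\kappa h+\sinh2\kappa h}\in[1,2].$$
We use (2.5), (2.9) and the inequality $\|r(0,\cdot)\|^2\le C\|r\|_{L^2(\Omega)}\|r\|_{W^{1,2}(\Omega)}$ to get
$$\omega\phi(\cdot,0)=ng^0+O(\varepsilon)\quad\text{in }L^2(0,\pi),\tag{2.10}$$
$$\omega\int p\,\phi(0,y)\,dy=\frac{\omega}{\kappa(\omega,0)}\int p\,Z(0,y)\,dy+O(\sqrt\varepsilon\,e^{-c\omega^2}).$$
The main term in the last line is $\asymp\langle\omega\rangle^{-2}$, which proves the estimate on $b_k$. In the regime of (2.4), the weak convergence in Step 2 shows that $a^2\to\kappa/\kappa(\omega,0)$ and $\int(ng^0)^2\to\frac12\int n^2\kappa/\kappa(\omega,0)$. So $b_k$ has a positive limit determined by the limiting frequency. This completes (2.4).

**Step 4: the gap.** Suppose that $k\ge1$ and $\omega_{k+1}-\omega_k\le c_0\varepsilon/\langle\omega_k\rangle$. The functions $\kappa/\varepsilon$, $\gamma$ and $n$ at these two frequencies differ by $O(c_0)$. By (2.8), the two functions (2.10) then differ by $O(c_0+\varepsilon)$. But they are orthogonal and their norms are $\asymp1$. This is impossible for small $c_0$ and $\varepsilon$.

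Similarly, $\omega_1\le c_0\varepsilon$ would give $ng^0=1+O(c_0)$, contradicting $\varphi_1\perp1$. Negative indices follow by symmetry. ∎

## 3. An obstacle problem and its entire functions

Call $(\alpha,T)$ *admissible* if $\alpha=0$ and $T>0$, or if $\alpha>0$ and $T>\Theta(\alpha)$. Fix such a pair and write $\beta=\beta_\alpha(T)$ and $V=V_{\alpha,T}$. By (1.3), $V=V(0)$ on $[-\alpha,\alpha]$ and $V=0$ outside $(-\beta,\beta)$. In this section $z=x+iy$ is a complex variable.

**Lemma 3.1.** *(a) We have $\Theta_{\alpha,T}>\Theta$ for $|\omega|<\alpha$, $\Theta_{\alpha,T}=\Theta$ for $\alpha<|\omega|\le\beta$, and $\Theta_{\alpha,T}<\Theta$ for $|\omega|>\beta$. Moreover, $\beta+\sup\Theta_{\alpha,T}\le C(1+T)$.*

*(b) The function $V$ has a continuous extension to $\mathbb C$, even in $y$ and harmonic off $\mathbb R$, such that*
$$0\le V(z)-T|y|/2\le V(0).$$
*For $y>0$, $\partial_yV$ is the Poisson integral of $\Theta_{\alpha,T}/2$.*

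*(c) On $\mathbb R$, $\;0\le V_{\alpha,T}-V_{\alpha,t}\le C(1+T)(T-t)$ for $0\le t\le T$.*

*Proof.* We use Schlömilch's form of Abel inversion [19, §11.81]. If $f$ is smooth and $f_*(b)=\frac2\pi\int_0^{\pi/2}f(b\sin\theta)\,d\theta$, then
$$f(w)=f_*(0)+\int_0^w\frac{wf_*'(b)}{\sqrt{w^2-b^2}}\,db\qquad(w>0).$$
Take $f(w)=\Theta(\sqrt{\alpha^2+w^2})$ and substitute $t=f_*(b)=\mathcal T(\alpha,\sqrt{\alpha^2+b^2})$. For $\omega>\alpha$ this gives
$$\Theta(\omega)=\int_0^{\mathcal T(\alpha,\omega)}\Big(\frac{\omega^2-\alpha^2}{\omega^2-\beta_\alpha(t)^2}\Big)^{1/2}dt .$$
Comparison with (1.4) proves the two claims for $|\omega|>\alpha$. For $|\omega|<\alpha$, (1.4) gives $\Theta(\alpha)\le\Theta_{\alpha,T}(\omega)\le T$. For $\omega>\beta$, $\Theta_{\alpha,T}$ is nonincreasing, hence at most $\Theta(\beta)$. Finally, if $\beta>0$ then $T\ge\Theta_*(\beta)\ge c\beta$. This proves (a).

For $b\ge\alpha$, let $s_b(z)$ be the principal square root of $(z^2-\alpha^2)/(z^2-b^2)$. It is holomorphic for $y>0$ and equals $1+O(|z|^{-2})$ at infinity. Its boundary singularities are at most inverse square roots. So $\operatorname{Re}s_b$ is the Poisson integral of its boundary values.

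The function $U_b(z)=\operatorname{Im}\int_b^zs_b$ satisfies $\partial_yU_b=\operatorname{Re}s_b$. On $\mathbb R$ it equals the inner integral in (1.3), with $b$ in place of $\beta_\alpha(t)$. Since $U_b-y$ is bounded and harmonic, $0\le U_b-y\le U_b(0)\le b$. Setting $V=\frac12\int_0^TU_{\beta_\alpha(t)}\,dt$ for $y\ge0$ proves (b) and (c). ∎

We rescale by putting
$$W(z)=V(\varepsilon z)/\varepsilon,\qquad\rho(\lambda)=\Theta_{\alpha,T}(\varepsilon\lambda)/(2\pi),\qquad R=C(2+T),$$
with $C$ chosen so that $R\ge1$ and $\rho\le R$. A set $\Gamma\subset\mathbb R$ is *adapted* to $\rho$ if $|\#(\Gamma\cap I)-\int_I\rho|\le C_1$ for every bounded interval $I$. In all our applications $C_1$ depends only on $h$ and $p$.

**Lemma 3.2.** *Let $W$ be any continuous function on $\mathbb C$, even in $y$ and harmonic off $\mathbb R$, such that $\partial_yW$ is the Poisson integral of $\pi\rho$ for $y>0$. Assume $0\le\rho\le R$ and $R\ge1$. Let $\Gamma$ be adapted to $\rho$ and let $x_0\in\mathbb R$. Then there is an entire function $G$, with simple zeros exactly on $\Gamma$, such that for $0<\eta\le1/R$ and $P=(2+|z-x_0|)/\eta$:*

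*(a) $|G(z)|+|G(z)/(z-\xi)|\le P^Ce^{W(z)}$ for all $z\in\mathbb C$ and $\xi\in\Gamma$;*

*(b) $|G(z)|\ge P^{-C}e^{W(z)}$ if $|y|\ge\eta$ or $\operatorname{dist}(x,\Gamma)\ge\eta$;*

*(c) $|G'(z)|\ge P^{-C}e^{W(z)}$ if $z\in\Gamma$ and $\operatorname{dist}(z,\Gamma\setminus\{z\})\ge\eta$.*

*Here $C$ depends only on $C_1$.*

*Proof.* The measure $\sum_{\xi\in\Gamma}\delta_\xi-\rho\,dt$ has a primitive $D$ with $|D|\le C_1$. Put
$$E(z)=\operatorname{Re}\int_{\mathbb R}D(t)\Big(\frac1{z-t}-\frac1{x_0+i-t}\Big)dt .$$
Then $\Delta(W+E)=2\pi\sum\delta_\xi$ in the sense of distributions. By Weierstrass' theorem and Weyl's lemma, $W+E=\log|G|$ for an entire function $G$ with the required zeros.

We have $E(x_0+i)=0$ and $|\nabla E|\le\pi C_1/|y|$. For $y\geq\eta$, join $z$ to $x_0+i$ by two vertical segments and a horizontal one at height $2+|z-x_0|$. This gives $|E(z)|\le C\log P$, which proves (a) and (b) when $|y|\ge\eta$.

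An integration by parts gives
$$\partial_y\log|G(z)|=\sum_{\xi\in\Gamma}\frac y{|z-\xi|^2}.\tag{3.1}$$
Thus $|G(z)|$ and $|G(z)/(z-\xi)|$ are nondecreasing in $|y|$. As $W$ varies by at most $\pi$ between $x$ and $x+i\eta$, (a) holds everywhere.

An interval of length $\eta$ contains at most $C_1+1$ points of $\Gamma$. If $\operatorname{dist}(x,\Gamma)\ge\eta$, then (3.1) yields
$$\log\frac{|G(x+i\eta)|}{|G(x)|}=\frac12\sum_\xi\log\Big(1+\frac{\eta^2}{(x-\xi)^2}\Big)\le C .$$
This completes (b). The same computation for $G(z)/(z-\xi)$ at $x=\xi$ gives (c). ∎

**Lemma 3.3.** *For admissible $(\alpha,T)$ and $\mu\le\mu_0$, there is a set $\Gamma$ adapted to $\rho$ such that:*

*(a) $\Gamma$ contains every $\lambda_j$ with $|\omega_j|\le\beta$;*

*(b) every $\xi\in\Gamma$ with $|\varepsilon\xi|\ge\alpha$ is one of the $\lambda_j$;*

*(c) $\operatorname{dist}(\xi,\Gamma\setminus\{\xi\})\ge c/(R+|\varepsilon\xi|)$ for all $\xi\in\Gamma$.*

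*Proof.* First take all $\lambda_j$ with $|\omega_j|\le\beta$. By (2.3), they are adapted to the restriction of $\sigma$ to $|\varepsilon\lambda|\le\beta$.

On $|\varepsilon\lambda|<\alpha$, add the points where $\int_0^\lambda(\rho-\sigma)$ is an integer. They are $1/R$-separated, and the $\lambda_j$ in this region are $c/R$-separated. Move each new point by at most $1/(4R)$ so that its distance to all $\lambda_j$ is at least $c/R$, with a smaller $c$. Discard the at most two points that leave the interval.

On $\varepsilon\lambda>\beta$, define $\ell_j$ by $\int_0^{\ell_j}\sigma=j$. Keep $\lambda_j$ if $\int_0^\lambda\rho$ takes an integer value on $[\ell_j,\ell_{j+1})$. When $\varepsilon\ell_j\ge\beta$ there is at most one such value, because $\rho\le\sigma$. Since $|\int_{\ell_j}^{\lambda_j}\sigma|\le C$, the retained points are adapted to the restriction of $\rho$ to this half-line. Proceed symmetrically on $\varepsilon\lambda<-\beta$. ∎

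## 4. Proof of the main results

We prove Theorems 1.1 and 1.3 together. Let $(\alpha,T)$ be admissible and $\mu\le\mu_0$. Define $\mathcal M$ as in Theorem 1.3 if $\alpha>0$, and put $\mathcal M=\infty$ if $\alpha=0$. The following inequality is the obstruction to control.

**Proposition 4.1.** *Let $0<\delta\le1$ and $k\in\mathbb Z$, and let $W$ correspond to $(\alpha,T+\delta)$. For $u$ and $F$ as in (2.1), put*
$$N=\sup_{j\ne k}|b_jF(\lambda_j)|+\|u\|_{L^2}/\mathcal M .$$
*Then, for all $z\in\mathbb C$,*
$$|F(z)|\le\Big(\frac{(2+T)\langle\omega_k\rangle(2+|z-\lambda_k|)}\delta\Big)^Ce^{W(z)+\delta|\operatorname{Im}z|/2}N .$$

*Proof.* Take $\Gamma$ from Lemma 3.3 for $(\alpha,T+\delta)$ and remove $\lambda_k$ if it is present. Let $G$ be given by Lemma 3.2 with $x_0=\lambda_k$. For a large integer $n$, depending only on $h$ and $p$, set
$$\chi(w)=\Big(\frac{\sin(\delta w/2n)}{\delta w/2n}\Big)^n,\qquad|\chi(w)|\le\frac{C_ne^{\delta|\operatorname{Im}w|/2}}{(1+\delta|w|)^n}.\tag{4.1}$$
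We have $|F(w)|\le\sqrt T\|u\|_{L^2}e^{T|\operatorname{Im}w|/2}$ and $W(w)\ge(T+\delta)|\operatorname{Im}w|/2$.

Each unit interval contains at most $CR$ points of $\Gamma$. So there are expanding rectangles, nearly square and nearly centred at the origin, whose vertical sides keep a fixed distance from $\Gamma$. By Lemma 3.2(b), $F(w)\chi(w-z)/G(w)\to0$ uniformly on their boundaries. The residue theorem gives
$$F(z)=\sum_{\xi\in\Gamma}\frac{F(\xi)}{G'(\xi)}\,\chi(\xi-z)\,\frac{G(z)}{z-\xi}.\tag{4.2}$$

If $\xi=\lambda_j$, then $|F(\xi)|\le C\langle\varepsilon\xi\rangle^2N$ and $W(\xi)\ge0$. Otherwise $|\varepsilon\xi|<\alpha$, so $e^{W(\xi)}\ge\mathcal M$ and $|F(\xi)|\le\sqrt T\,\mathcal MN$. In both cases, Lemmas 3.2(c) and 3.3(c) give
$$|F(\xi)/G'(\xi)|\le\big(R\langle\omega_k\rangle(2+|\xi-\lambda_k|)\big)^CN,$$
with $C$ independent of $n$. Insert this bound, (4.1) and Lemma 3.2(a) in (4.2), and take $n\ge C+2$. ∎

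*Proof of Theorems 1.1(i) and 1.3(i).* Let $J(u)=\|e_k-\Phi_Tu\|+\|u\|_{L^2}/\mathcal M$ and $\delta=\varepsilon/(2+T)$. By Lemma 3.1(c), changing $T$ by at most $\delta$ changes $V_{\alpha,T}/\varepsilon$ by $O(1)$ on $\mathbb R$.

**Step 1: the lower bound.** We may assume $J(u)\le1/2$. Then (2.1) gives $|b_kF(\lambda_k)|\ge1/2$ and $N\le J(u)$. Proposition 4.1 at $z=\lambda_k$ yields $1\le\Lambda^Ce^{V_{\alpha,T}(\omega_k)/\varepsilon}J(u)$.

**Step 2: the upper bound.** If $T-\delta\le\Theta(\alpha)$ or $|\omega_k|\ge\beta_\alpha(T-\delta)$, then $V_{\alpha,T}(\omega_k)\le C\varepsilon$ and $u=0$ suffices. Otherwise take $W,\Gamma,G$ for $(\alpha,T-\delta)$, with $x_0=\lambda_k$. Then $\lambda_k\in\Gamma$. With $\chi$ as in (4.1), define
$$F(z)=\frac{e^{-i\lambda_kT/2}}{b_k}\,\frac{G(z)\,\chi(z-\lambda_k)}{G'(\lambda_k)(z-\lambda_k)} .$$
Lemma 3.2 gives
$$|F(z)|\le\Lambda^C(2+|z-\lambda_k|)^{-1}e^{W(z)-W(\lambda_k)+\delta|\operatorname{Im}z|/2}.$$
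By Lemma 3.1(b), $F\in\mathcal P_T$, and the corresponding input satisfies $\|u\|_{L^2}\le\Lambda^Ce^{W(0)-W(\lambda_k)}$.

The $k$-th coordinate of $\Phi_Tu$ equals $1$. For $j\ne k$, either $\lambda_j\in\Gamma$ and $F(\lambda_j)=0$, or $W(\lambda_j)=0$. Since $\sum b_j^2\le C/\varepsilon$ and $e^{W(0)}\le\mathcal M$, we conclude that $J(u)\le\Lambda^Ce^{-W(\lambda_k)}$. ∎

For the remaining assertions we identify the reachable states near a frequency above the threshold. Fix an admissible $(\alpha,T)$ and let $\mu\to0$ with $\omega_k\to\omega>\beta_\alpha(T)$. Put $a_t=\Theta_{\alpha,t}(\omega)/2$ for $t\ge0$. This is continuous in $t$, and it increases on $[0,T]$ from $0$ to $a_T<\Theta(\omega)/2$. With $s_j=2\pi j/\Theta(\omega)$, the space
$$\mathcal B=\big\{(\hat f(s_j))_{j\in\mathbb Z}\ \big|\ f\in L^2(-a_T,a_T)\big\}$$
is a proper closed subspace of $\ell^2(\mathbb Z)$.

**Proposition 4.2.** *Let $\mathbf v=(v_j)$ be a fixed finitely supported sequence, and let $v=\sum_jv_je^{i\lambda_{k+j}T/2}e_{k+j}$. Then*
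$$\inf_{\|u\|_{L^2}\le\mathcal M}\|v-\Phi_Tu\|\longrightarrow\operatorname{dist}(\mathbf v,\mathcal B).$$

*Proof.* Put $\mathbf w(u)=(b_{k+j}F(\lambda_{k+j}))_j$, so that $\|v-\Phi_Tu\|=\|\mathbf v-\mathbf w(u)\|_{\ell^2}$. If $W$ corresponds to an admissible $(\alpha,t)$ with $\beta_\alpha(t)<\omega$, Lemma 3.1(b) gives
$$W(\lambda_k+s)\to a_t|\operatorname{Im}s|\quad\text{locally uniformly in }s\in\mathbb C.\tag{4.3}$$

**Step 1: the lower limit.** Take almost minimizing inputs, along a sequence realizing the lower limit. Then $\mathbf w(u)$ is bounded in $\ell^2$, and the number $N$ of Proposition 4.1 is bounded. By that proposition and (4.3), a subsequence of the functions $b_kF(\lambda_k+s)$ converges locally uniformly to an entire function $F_\infty$. For all small $\delta>0$,
$$|F_\infty(s)|\le C_\delta(2+|s|)^Ce^{(a_{T+\delta}+\delta/2)|\operatorname{Im}s|}.$$
By the Paley–Wiener–Schwartz theorem, $F_\infty=\hat f$ for a distribution $f$ supported in $[-a_T,a_T]$.

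By (2.4), $\mathbf w(u)$ converges coordinatewise to $(\hat f(s_j))_j$, which is therefore in $\ell^2$. Up to a constant factor, these are the Fourier coefficients of $f$ on a circle of length $\Theta(\omega)>2a_T$. So $f\in L^2$ and the limit lies in $\mathcal B$. Fatou's lemma gives the lower bound.

**Step 2: approximating sines.** Fix $t\in[0,T)$ and $\theta\in\mathbb R$. If $t\le\Theta(\alpha)$, then $a_t=t/2$ and we put $G(z)=\sin(a_t(z-\lambda_k)-\theta)$.

Otherwise take $\Gamma$ from Lemma 3.3 for $(\alpha,t)$. Replace its points in the half-line $\varepsilon\lambda>\beta_\alpha(t)$ by the solutions, in that half-line, of
$$\pi\int_{\lambda_k}^\lambda\rho\in\theta+\pi\mathbb Z .$$
The new set is still adapted. Let $G$ be given by Lemma 3.2 with $x_0=\lambda_k$. Multiply it by a constant so that $G(\lambda_k+i)=\sin(ia_t-\theta)$. By Lemma 3.2, the modulus of this constant stays bounded above and below.

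By (4.3), the functions $G(\lambda_k+s)$ form a normal family, and every limit is $O((2+|s|)^Ce^{a_t|\operatorname{Im}s|})$. By Hurwitz's theorem, such a limit has the same zeros as $\sin(a_ts-\theta)$, all simple. Their quotient is entire, zero-free and of polynomial growth, hence constant. Therefore $G(\lambda_k+s)\to\sin(a_ts-\theta)$.

**Step 3: the upper limit.** Let $g$ be smooth and compactly supported in $(-\frac{T-t}2,\frac{T-t}2)$, and put $F(z)=G(z)\hat g(z-\lambda_k)/b_k$. Then $F\in\mathcal P_T$ and $\|u\|_{L^2}=O(e^{V_{\alpha,t}(0)/\varepsilon})$. If $\alpha>0$ we have $V_{\alpha,t}(0)<V_{\alpha,T}(0)$, so $\|u\|_{L^2}/\mathcal M\to0$ in all cases.

The function $F$ vanishes at every $\lambda_j$ with $V_{\alpha,t}(\omega_j)>0$. Hence $F(\lambda_{k+j})=O((1+|\lambda_{k+j}-\lambda_k|)^{-2})$, uniformly in $j$ and $\mu$. The gap estimate in (2.3) gives $|j|=O((1+|\lambda_{k+j}-\lambda_k|)^2)$. By dominated convergence,
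$$\mathbf w(u)\to\big(\sin(a_ts_j-\theta)\,\hat g(s_j)\big)_j\quad\text{in }\ell^2 .$$
Combining two values of $\theta$, we obtain as limits the sequences $(\hat f(s_j))_j$ for all smooth $f$ supported close enough to $a_t$ or to $-a_t$. A finite partition of unity gives all smooth $f$ compactly supported in $(-a_T,a_T)$, still with $\|u\|_{L^2}/\mathcal M\to0$. These sequences are dense in $\mathcal B$. ∎

*Proof of Theorems 1.1(ii) and 1.3(ii).* Apply Proposition 4.2 to the unit sequence supported at $j=0$. It corresponds to a constant function on the circle of length $\Theta(\omega)$. By Parseval's identity, its squared distance to $\mathcal B$ is $1-2a_T/\Theta(\omega)$. ∎

*Proof of Corollary 1.2.* For fixed $k$, (2.3) gives $\omega_k=O(\varepsilon)$. By (2.2), $\Theta_*(\omega)=T_0+\frac12\omega^2\int\sqrt h+O(\omega^4)$ near zero. These facts and Theorem 1.1(i) prove (a).

At infinity, (2.2) gives $\Theta_*(\omega)=8\omega+O(1/\omega)$. So $\beta_0(t)=t/8+O(1/t)$ and $S_T(\omega_k)=T^2/32+O(\log T)$, which proves (c).

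For (b), let $0<\omega<\beta_0(T)$ and $\|v\|_s\le1$. The $O(1/\varepsilon)$ modes with $|\omega_k|\le\omega$ are exponentially close to $\operatorname{Ran}\Phi_T$. The rest of $v$ has norm at most $(\varepsilon/\omega)^s$. Letting $\omega\uparrow\beta_0(T)$ gives the upper bound.

For $\omega>\beta_0(T)$, choose a finitely supported unit sequence $\mathbf v$ whose distance to $\mathcal B$ is close to $1$. The state $v$ of Proposition 4.2, with $\alpha=0$, satisfies $\|v\|_s\sim(\omega/\varepsilon)^s$. Letting $\omega\downarrow\beta_0(T)$ gives the lower bound. ∎

*Proof of Corollary 1.4.* The function $\mathcal T$ is strictly increasing in each variable. For $\alpha'$ slightly below $\alpha$ we thus have $V_{\alpha',T}(\omega)>0$, and we apply Theorem 1.3(i). For $\alpha'$ slightly above $\alpha$ we have $\beta_{\alpha'}(T)<\omega$, and we apply Theorem 1.3(ii). The conclusion follows because $V_{\alpha',T}(0)$ is continuous in $\alpha'$. ∎

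## 5. Three-dimensional basins

In a basin the frequencies need not be separated, so we use a weighted estimate on the unobservable states, in the spirit of Agmon estimates. Constants may now depend on $\mathcal O,\Sigma,T_0,T$ and $\eta$. We write $O(\varepsilon^\infty)$ for a quantity that is $O(\varepsilon^n)$ for every $n$.

*Proof of Theorem 1.5.* **Step 1: observability in a narrow band.** The $\varphi_j$ are Neumann eigenfunctions of $\mathcal O$, with eigenvalues $\nu_j^2$, where $\nu_j=\kappa(\varepsilon\lambda_j)/\varepsilon$. Define $\mathsf Ae_j=\lambda_je_j$ and $d_j=\tanh(\varepsilon\nu_j)/(\varepsilon\nu_j)$, with $d_0=1$. By Green's formula, the adjoint $B^*$ of the control operator maps $v=\sum v_je_j$ to the trace on $\Sigma$ of the first component of $\sum d_jv_je_j$. The inequality $\|f\|_{L^2(\partial\mathcal O)}^2\le C\|f\|_{L^2}\|f\|_{W^{1,2}}$ gives $\|B^*\|\le C\varepsilon^{-1/2}$.

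Let $\ell=\varepsilon^{-1/8}$ and $|\varepsilon\lambda_*|\le\beta_0(T)$. Let $\tilde v$ involve only modes with $|\lambda_j-\lambda_*|\le\ell$. For these modes $d_j\ge c$ and
$$\nu_j=\text{const}+\lambda_j\,\Theta(\varepsilon\lambda_*)/T_0+O(\varepsilon\ell^2).$$
Apply (1.5) on $[-T_0/2,T_0/2]$ to the solution with coefficients $d_j\tilde v_j$, and rescale time. The error is $O(\varepsilon^{1/2}\ell^2)\|\tilde v\|$ and can be absorbed. We obtain
$$\|\tilde v\|\le C\sup_{|t|\le\Theta(\varepsilon\lambda_*)/2}\|B^*e^{it\mathsf A}\tilde v\|.\tag{5.1}$$

**Step 2: the weight.** Take a unit vector orthogonal to $\operatorname{Ran}\Phi_T$, and let $v$ be its image under $e^{-iT\mathsf A/2}$. Then
$$B^*F(\mathsf A)v=0\qquad\text{for all }F\in\mathcal P_T .\tag{5.2}$$
It suffices to bound $|v_k|$ for all such $v$.

Define $T'$ by $(1+\delta)T'+\delta=T$, and put $V=(1+\delta)V_{0,T'}$. Fix $\delta>0$ so small that $T'>T_0$ and $V\ge S_T-\eta/2$ on $\mathbb R$. Lemma 3.1 applies to the present $\Theta$, which is a constant multiple of that of a flat tank. So $W(z)=V(\varepsilon z)/\varepsilon$ satisfies the assumptions of Lemma 3.2, with $2\pi\rho(\lambda)=(1+\delta)\Theta_{0,T'}(\varepsilon\lambda)$.

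Let $M=\max_je^{W(\lambda_j)}|v_j|$, attained at the frequency $\lambda_*$. The theorem follows if $M\le e^{\eta/(2\varepsilon)}$, so suppose the contrary. By Weyl's law, $W(\lambda_j)>0$ for only $O(\varepsilon^{-2})$ indices. Hence
$$\|e^{W(\mathsf A)}v\|\le CM/\varepsilon .\tag{5.3}$$
Also $V(\varepsilon\lambda_*)\ge\eta/2$, so $\varepsilon\lambda_*$ lies in a fixed compact subset of $(-\beta_0(T'),\beta_0(T'))$. On this interval $\partial_yV$ has the analytic boundary values $(1+\delta)\Theta/2$ from above. Thus $V$ is smooth up to the interval from either side. With $w_*=V'(\varepsilon\lambda_*)$, we get for $|s|\le4\ell$
$$W(\lambda_*+s)=W(\lambda_*)+w_*\operatorname{Re}s+\tfrac12(1+\delta)\Theta(\varepsilon\lambda_*)|\operatorname{Im}s|+O(\varepsilon\ell^2).\tag{5.4}$$

**Step 3: localization.** Let $\Gamma$ consist of the points where $\int_0^\lambda\rho$ is an integer. It is adapted and $1/R$-separated. Take $G$ from Lemma 3.2 with $x_0=\lambda_*$. Let $\chi$, with $\chi(0)=1$, be the Fourier transform of a smooth function supported in $|t|\le\min(\delta/2,\delta T_0/4)$.

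Let $\mathcal Q$ be a rectangle whose four sides are at distances between $2\ell$ and $2\ell+1$ from $\lambda_*$. Choose its vertical sides at distance at least $1/(2R)$ from $\Gamma$. For $|t|\le\Theta(\varepsilon\lambda_*)/2$, define
$$\Psi_t(z)=e^{W(\lambda_*)+(w_*+it)(z-\lambda_*)}\chi(z-\lambda_*),\qquad F_t(z)=\sum_{\xi\in\Gamma\cap\mathcal Q}\frac{\Psi_t(\xi)}{G'(\xi)}\,\chi(\xi-z)\,\frac{G(z)}{z-\xi}.$$
Then $F_t\in\mathcal P_T$. For real $z$ with $|z-\lambda_*|\le\ell$, the residue theorem gives
$$\Psi_t(z)-F_t(z)=\frac{G(z)}{2\pi i}\int_{\partial\mathcal Q}\frac{\Psi_t(w)\chi(w-z)}{G(w)(w-z)}\,dw=O(\varepsilon^\infty)e^{W(z)}.$$
Here we used (5.4), Lemma 3.2(a),(b) and the rapid decay of $\chi$.

By (5.4) and Lemma 3.2(c), $|\Psi_t(\xi)/G'(\xi)|\le C_n(1+|\xi-\lambda_*|)^{-n}$ for every $n$. Hence $F_t(z)=O(\varepsilon^\infty)e^{W(z)}$, uniformly for real $z$ with $|z-\lambda_*|>\ell$.

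Now put $\tilde v=\sum_{|\lambda_j-\lambda_*|\le\ell}\Psi_0(\lambda_j)v_je_j$. Then $\|\tilde v\|\ge M$. The two estimates on $F_t$, together with (5.2) and (5.3), give $\|B^*e^{it\mathsf A}\tilde v\|=O(\varepsilon^\infty)M$ for $|t|\le\Theta(\varepsilon\lambda_*)/2$. This contradicts (5.1) for small $\varepsilon$. ∎

## 6. Conclusion

For a shallow two-dimensional tank, the travel time $\Theta$ determines which modes can be reached, with what accuracy and at what exponential cost. When $T>T_0$, the exact controllability of the limit survives, up to an exponentially small error, for the frequencies below $\beta_0(T)$. Above this threshold a definite fraction of each mode stays out of reach, however large the control.

These results concern the linearized equations, and exponentially large inputs lie outside their physical range of validity. We have not identified the polynomial factors in Theorems 1.1 and 1.3. In three dimensions we have proved only an upper bound, and its optimality for a given basin remains open.
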